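# The limits of sharpening: Computational lower bounds on sensitivity analysis for the principal probabilistic index

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensitivity analysis for principal ignorability can limit an unmeasured confounder through a selection relative risk $a$ and an outcome relative risk $b$. For pairwise comparison estimands, existing bounds are derived at each pair of covariate values and then integrated. We ask how far they can be improved. We study the probabilistic index of one ordinal outcome, with a discrete covariate and a two-sided selection relative risk, and treat the numbers of covariate and outcome levels as part of the input. The sharp bounds are explicit when $b=1$ or $b=\infty$. We prove that, for every fixed rational $a,b>1$, it is NP-hard to approximate the sharp upper bound within a constant additive error. The marginal principal E-value is likewise hard to approximate. Linear programming gives a valid interval at most $2+2(a-1)(a+b)/(b-1)$ times as long as the sharp one. Unless P = NP, neither term can be removed. The best polynomial-time factor tends to exactly 2 as $a\downarrow1$ and then $b\downarrow1$, and for fixed $a$ it grows polynomially in $1/(b-1)$.

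## 1 Introduction

Principal stratification (Frangakis and Rubin, 2002) defines causal effects in subpopulations that an intermediate variable reveals only in part. Principal ignorability (PI; Ding and Lu, 2017) identifies these effects but cannot be checked from data. Chen, Harhay and Li (2026), hereafter CHL, relax PI through the two relative risks (RRs) of Ding and VanderWeele (2016). In the first version of their article, they also bound the principal generalized causal effects (PGCEs) of Chen and Li (2026), which compare a treated unit with an independent control unit. Their outcome RR is then indexed by a *pair* of covariate values, and they integrate conditional bounds over such pairs.

Related work falls into three groups.

1. Bounds that restrict only selection, or nothing at all, are attained by trimming or by reweighting at a quantile (Zhang and Rubin, 2003; Dorn and Guo, 2023). Park, Lu and Yang (2026) obtain such bounds for violations of PI, and He and Li (2026) use them for ordinal outcomes.
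2. Bounds for mean effects stay explicit when the outcome association is restricted as well (Zhang, Xu and Tan, 2025; the revised version of CHL). Each covariate value can be treated separately there.
3. Computational barriers are known in other models. Zaffalon, Antonucci and Cabañas (2020) prove NP-hardness of causal inference in structural models on polytrees. Zhang, Small and Heng (2024) prove it for worst-case $p$-values in matched studies with continuous exposures and outcomes. Boushehrian et al. (2026) show that sharp instrumental variable bounds need exponentially many linear terms.

In this article, we show that the pairwise outcome RR creates a barrier of its own. A confounder chosen at one covariate value must respect the restriction against every other value. These restrictions can encode a constraint satisfaction problem, even for the probabilistic index of a single ordinal outcome and a fixed causal diagram. The barrier persists under a constant additive error, and it is present for all fixed rational $a,b>1$. We complement it with an efficiently computable interval and show in what sense that interval is optimal. To our knowledge, these are the first inapproximability results for this sensitivity model. Table 1 summarizes them.

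**Table 1.** Bounds on the principal probabilistic index for a fixed selection RR $a>1$. The lower bounds assume P ≠ NP, rational $a$ and $b$, and growing numbers of covariate and outcome levels.

| Outcome RR | Sharp bounds | Best polynomial-time ratio to the sharp length |
|---|---|---|
| $b=1$ | Value under PI | Exact |
| $1<b<\infty$ | NP-hard within a constant additive error | At most $2+2(a-1)(a+b)/(b-1)$ |
| $b>1$ close to 1 | As above | At least $\max\{2-(b-1)^{c_0},\ \frac{a-1}{a+1}(b-1)^{-c_0}\}$, with $c_0>0$ absolute |
| $b=\infty$ | Quantile reweighting | Exact |

Section 2 fixes the model. Section 3 gives the computable bounds, and Section 4 the lower bounds. Section 5 works through an example, and Section 6 discusses limitations. The Supplementary Materials contain the remaining proofs.

## 2 Notation and setup for pairwise comparisons

Let $Z$ be a binary treatment, $D(z)$ a binary potential intermediate outcome, and $Y(z)$ a potential final outcome on a finite ordered scale. We observe $Z$, $D=D(Z)$, $Y=Y(Z)$ and a covariate $X$ with finitely many levels. The principal stratum is $S=(D(1),D(0))$, and $e_s(x)=\mathbb P(S=s\mid X=x)$. For two independent units, our estimand is
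$$\mu=\mathbb E[h\{Y_1(1),Y_2(0)\}\mid S_1=S_2=10],\qquad h(y,y')=\mathbb I(y>y')+\tfrac12\mathbb I(y=y').$$
This is the PGCE in the Job Corps example of CHL. For signed measures, write $h(M,N)=\iint h\,dM\,dN$.

**Assumption 1 (Treatment ignorability).** $Z\perp\{S,Y(0),Y(1)\}\mid X$, and $0<\mathbb P(Z=1\mid X)<1$.

**Assumption 2 (Latent principal ignorability).** For some unmeasured baseline $U$, $Y(z)\perp D(1-z)\mid D(z),X,U$ for $z=0,1$.

**Assumption 3 (Known odds ratio).** The ratio $\theta(x)=e_{11}(x)e_{00}(x)/\{e_{10}(x)e_{01}(x)\}$ is known, so that the $e_s(x)$ are identified.

**Assumption 4 (Bounded RRs).** Given $X=x$, the density ratio of $U$ between strata $10$ and $11$ lies in $[1/a,a]$, as does that between strata $10$ and $00$. For every $(x_1,x_2)$, the function
$$g(u_1,u_2)=\mathbb E[h\{Y_1(1),Y_2(0)\}\mid D_1(1)=1,\ D_2(0)=0,\ X_k=x_k,\ U_k=u_k,\ k=1,2]$$
satisfies $\sup g\le b\inf g$.

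The pairwise outcome RR comes from the first version of CHL. The two-sided selection RR and the within-cell form of Assumption 2 follow their revision. The first version assumes $Y(z)\perp S\mid X,U$. That form gives the same results when, as in their bounds, outcomes are used only from the two cells containing stratum $10$ (Section S1). Throughout, $1<a<\infty$, and $b=\infty$ means that $g$ is unrestricted.

The relevant data are:

- the law $F$ of $X$ given $S=10$;
- the weights $w_1(x)=e_{10}/(e_{10}+e_{11})$ and $w_0(x)=e_{10}/(e_{10}+e_{00})$, taken to lie in $(0,1)$;
- the laws $P_x$ and $Q_x$ of $Y$ given $X=x$ in the cells $Z=D=1$ and $Z=D=0$.

A bar over a law denotes its average under $F$. Under PI, $\mu$ equals $\mu_{\rm PI}=h(\bar P,\bar Q)$. We write $\mathcal I(a,b)$ for the identified set. An interval is *valid* if it contains $\mathcal I(a,b)$. In complexity statements, $a$ and $b$ are fixed rationals, and the input is the table of data, given exactly in rational numbers.

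## 3 Bounds that can be computed

### 3.1 Reduction to a binary confounder

Put $q=a/(1+a)$ and
$$p_x=w_1(x)q+\{1-w_1(x)\}(1-q),\qquad p'_x=w_0(x)q+\{1-w_0(x)\}(1-q).$$
A *splitting* is a family of probability distributions with
$$P_x=p_xA^1_x+(1-p_x)A^0_x,\qquad Q_x=p'_xB^1_x+(1-p'_x)B^0_x.$$
It is *admissible* if, for all $x,x'$,
$$\max_{u,v}h(A^u_x,B^v_{x'})\le b\min_{u,v}h(A^u_x,B^v_{x'}).\tag{1}$$
Its *target laws* are $A_x=qA^1_x+(1-q)A^0_x$ and $B_x=qB^1_x+(1-q)B^0_x$. An arm is *unsplit* if its two components coincide.

**Lemma 1.** *Under Assumptions 1–4, $\mathcal I(a,b)$ is the set of values $h(\bar A,\bar B)$ over admissible splittings. It is a closed interval $[\mu^-,\mu^+]$ containing $\mu_{\rm PI}$.*

Binary worst-case confounders are familiar in sensitivity analysis (e.g., Ding and VanderWeele, 2016), and Lemma 1 adapts that idea to pairs. Write $W=\mu^+-\mu^-$ for the sharp length.

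### 3.2 Integrated bounds

For each $(x,x')$, take the range of $h(A_x,B_{x'})$ over the splittings of $P_x$ and $Q_{x'}$ that satisfy (1) at that pair. Averaging the endpoints under $F\times F$ gives the *integrated interval*. No valid pair-by-pair calculation can do better, even one that uses the full outcome distributions in place of their means.

**Proposition 1.** *Suppose Assumptions 1–4 hold.*

*(i) If $b=1$, then $\mathcal I(a,b)=\{\mu_{\rm PI}\}$. If $b=\infty$, then $\mu^+$ is attained when $A^1_x$ is the top $p_x$-fraction of $P_x$ and $B^1_x$ is the bottom $p'_x$-fraction of $Q_x$. The reverse choice attains $\mu^-$.*

*(ii) If $1<b<\infty$, the integrated interval has length at most $2a(a+b)W/(b-1)$. For some data with binary $X$ and $Y$, its length is $bW/(b-1)>0$.*

Part (i) is the usual quantile reweighting argument (Dorn and Guo, 2023; Park, Lu and Yang, 2026). Part (ii) shows that, for fixed $a$, the worst-case loss from integration has exact order $1/(b-1)$ as $b\downarrow1$.

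### 3.3 Bounds from one arm at a time

If one arm is unsplit, (1) is linear in the other. Let $[G_1^-,G_1^+]$ be the range of $h(\bar A,\bar B)-\mu_{\rm PI}$ over admissible splittings with the control arm unsplit. Define $[G_0^-,G_0^+]$ in the same way with the treated arm unsplit. Each of these four numbers is the value of a linear program. Put $W_z=G_z^+-G_z^-$ and $\vartheta=(a-1)(a+b)/(b-1)$.

**Theorem 1.** *Under Assumptions 1–4 with $1<b<\infty$, the interval with endpoints*
$$\mu_{\rm PI}+G_1^\pm+G_0^\pm\pm\vartheta\min(W_1,W_0)$$
*is valid and has length at most $(2+2\vartheta)W$.*

The term 2 pays for combining the arms, and the term $2\vartheta$ pays for their interaction. Section 4.2 shows that both costs are real.

## 4 Limits on further sharpening

### 4.1 General lower bound

The constructions in this section can be realized in a randomized trial with any constant $\theta\in(0,\infty]$. In particular, they can be realized under monotonicity.

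**Theorem 2.** *Fix rational $a,b>1$. There is $c=c(a,b)>0$ such that, under Assumptions 1–4, it is NP-hard to distinguish*
$$\mu^+\ge\tfrac12+c\qquad\text{from}\qquad\mu^+\le\tfrac12-c.$$
*This holds for data with $\mu_{\rm PI}\le\frac12-c$, $w_1\equiv\frac12$ and $w_0\equiv1-1/\{4(1+a)(1+b)\}$.*

It is therefore hard to decide whether an apparent effect can be explained away, even when the answer holds by a fixed margin. By Proposition 1(i), the difficulty comes entirely from the outcome RR.

The proof uses a simple identity. For outcome distributions that are symmetric about zero, a small shift turns the rank comparison $h$ into a test of equality. Covariate values can then act as the vertices of a graph, and the direction of confounding at each value acts as a label. Restriction (1) forbids incompatible labels at adjacent vertices.

**Corollary 1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no estimator that samples from the observed law, and runs in time polynomial in the numbers of covariate and outcome levels, is within $c/2$ of $\mu^+$ with probability at least $2/3$ for all data in Theorem 2.*

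This is not a shortage of information. With $k$ covariate levels, $O(k\log k)$ observations determine a law in our hard family exactly, with high probability (Section S7).

### 4.2 Weak outcome confounding

Let $R^*(a,b)$ be the infimum of the factors $R$ for which a polynomial-time algorithm always returns a valid interval of length at most $RW$.

**Theorem 3.** *Suppose $\mathrm P\ne\mathrm{NP}$. There are absolute constants $c_0>0$ and $b_0>1$ such that, under Assumptions 1–4, for all rational $a>1$ and $b\in(1,b_0)$,*
$$R^*(a,b)\ge\max\Big\{2-(b-1)^{c_0},\ \frac{a-1}{a+1}(b-1)^{-c_0}\Big\}.$$
*This holds even for data with $w_1\equiv w_0\equiv\frac12$.*

Together, Theorems 1 and 3 give
$$\lim_{b\downarrow1}\liminf_{a\downarrow1}R^*(a,b)=\lim_{b\downarrow1}\limsup_{a\downarrow1}R^*(a,b)=2.$$
The linear programs are optimal in this limit. For fixed $a$ and $b\downarrow 1$, $R^*(a,b)$ lies between constant multiples of $(b-1)^{-c_0}$ and $(b-1)^{-1}$. A loss that is polynomial in $1/(b-1)$ is thus shared by integration and by every other efficient method.

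### 4.3 Cornfield connection

The generalized principal E-value of CHL is the common value of the RRs at which the bound reaches the null. Its sharp marginal version is
$$\mathrm{EV}=\inf\{a>1:\tfrac12\in\mathcal I(a,a)\}.$$

**Corollary 2.** *For every rational $a>1$ there is $t>0$ such that it is NP-hard to distinguish $\mathrm{EV}\le a$ from $\mathrm{EV}\ge a+t$.*

Any valid interval still yields a necessary Cornfield-type condition. What cannot be approximated efficiently to arbitrary accuracy is the threshold at which that condition becomes sufficient.

## 5 Numerical example

This example proves the last claim of Proposition 1. Let $\kappa=(b-1)/(b+1)$, $w_1\equiv w_0\equiv\frac12$ and $\delta=q-\frac12$. Let $F$ be uniform on $\{1,2\}$. Take $P_1$ to be Bernoulli$(\kappa/2)$, $P_2$ and $Q_1$ to be point masses at 0, and $Q_2$ to be a point mass at 1.

Only $P_1$ can be split, into Bernoulli$\{(\kappa\pm d)/2\}$ with $|d|\le\kappa$. This moves the conditional index at each of $(1,1)$ and $(1,2)$ by $\delta d/2$. Restriction (1) allows all such $d$ at $(1,1)$, but requires $|d|\le\kappa^2$ at $(1,2)$. Hence $W=\delta\kappa^2/2$, whereas the integrated interval has length $\delta(\kappa+\kappa^2)/4$. The ratio is $b/(b-1)$, which is 5 at $b=1.25$. Since $W_0=0$, the interval of Theorem 1 is sharp here.

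## 6 Discussions

Indexing the outcome RR by pairs of covariate values links all covariate levels together. Using those links can shorten the bounds by a large factor, but no efficient method uses them fully unless P = NP.

These are worst-case results. The hard distributions have many covariate levels and many outcome levels, and the constants $c$, $c_0$ and $b_0-1$ are very small. We prove nothing about hardness on a fixed short scale, such as a three-level outcome. Theorem 2 uses particular mixing weights, and all results use the two-sided selection RR. The exact exponent of $1/(b-1)$ in $R^*(a,b)$ remains open.

## Supplementary Materials

Write $\mathbf 1_y$ for a point mass and $\|\cdot\|$ for the total variation norm, so that $|h(M,N)|\le\|M\|\,\|N\|$.

### S1 Proof of Lemma 1

Take a full-data law satisfying the assumptions. Fix $x$ and consider the treated cell. Let $\nu$ be the law of $U$ in the cell, and $K_u$ the law of $Y(1)$ in the cell given $U=u$. Let $r$ be the density, with respect to $\nu$, of the law of $U$ in stratum $10$.

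The selection bound gives $(1-q)/(1-p_x)\le r\le q/p_x$. Hence
$$r=f\frac q{p_x}+(1-f)\frac{1-q}{1-p_x}$$
for a function $f$ with values in $[0,1]$, and $\int r\,d\nu=1$ forces $\int f\,d\nu=p_x$. Set
$$A^1_x=\frac1{p_x}\int fK_u\,d\nu,\qquad A^0_x=\frac1{1-p_x}\int(1-f)K_u\,d\nu.$$
These split $P_x$, and $A_x=\int rK_u\,d\nu$ is the law of $Y(1)$ in stratum $10$. Treat the control cell in the same way. Each $h(A^u_x,B^v_{x'})$ is an average of $g$, so (1) holds. This half of the proof allows a different confounder in each arm.

Conversely, take an admissible splitting. Let $U=(U^{(1)},U^{(0)})$ have independent Bernoulli coordinates given $(S,X)$. Give them means $(q,q)$, $(1-q,q)$, $(q,1-q)$ and $(1-q,1-q)$ in strata $10$, $11$, $00$ and $01$. Draw $Y(1)$ from $A_x^{U^{(1)}}$ when $D(1)=1$, and $Y(0)$ from $B_x^{U^{(0)}}$ when $D(0)=0$. Draw the other potential outcomes from the observed laws of their cells, and draw $Z$ given $X$ as observed. This reproduces the observed law, satisfies the assumptions, and gives $\mu=h(\bar A,\bar B)$. If outcomes in the other two cells are not prescribed, using $A_x^{U^{(1)}}$ and $B_x^{U^{(0)}}$ in all strata also gives $Y(z)\perp S\mid X,U$.

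The admissible splittings form a compact set. Shrinking all components toward $P_x$ and $Q_x$ preserves (1), because the new values of $h$ are averages of the old ones. The set is therefore connected and contains the splitting with both arms unsplit. ∎

### S2 Proofs of Proposition 1 and Theorem 1

If $b=1$, the four values in (1) all equal $h(P_x,Q_{x'})$. If $b=\infty$, the top-fraction choice makes $A_x$ stochastically largest, and the bottom-fraction choice makes it smallest. Call the averaged laws $\bar A^+$ and $\bar A^-$, and define $\bar B^\pm$ likewise. Monotonicity of $h$ gives Proposition 1(i).

Now let $1<b<\infty$. Since $p_x,p'_x\in[1-q,q]$, every splitting satisfies
$$A^u_x\le(1+a)P_x,\qquad\bar P/a\le\bar A\le a\bar P,$$
and likewise for the control arm. Put $\lambda=(b-1)/(a+b)$. The laws $(1-\lambda)P_x+\lambda A^u_x$ lie between $(1-\lambda)P_x$ and $(1+a\lambda)P_x$, and $(1+a\lambda)/(1-\lambda)=b$. With the other arm unsplit, they are admissible. Therefore
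$$\lambda h(\bar A^+-\bar A^-,\bar Q)\le W_1\le W,\qquad\lambda h(\bar P,\bar B^--\bar B^+)\le W_0\le W.\tag{S1}$$
The integrated interval lies in $\mathcal I(a,\infty)$, whose length is
$$h(\bar A^+-\bar A^-,\bar B^-)+h(\bar A^-,\bar B^--\bar B^+)\le a(W_1+W_0)/\lambda.$$
With Section 5, this proves Proposition 1(ii).

For Theorem 1, take an admissible splitting and write
$$h(\bar A,\bar B)-\mu_{\rm PI}=h(\bar A-\bar P,\bar Q)+h(\bar P,\bar B-\bar Q)+h(\bar A-\bar P,\bar B-\bar Q).$$
Making either arm unsplit preserves (1). So the first two terms lie in $[G_1^-,G_1^+]$ and $[G_0^-,G_0^+]$. We also have $|\bar B-\bar Q|\le(a-1)\bar Q$ and $|h(\bar A-\bar P,\mathbf 1_y)|\le h(\bar A^+-\bar A^-,\mathbf 1_y)$. By (S1), the third term is at most $\vartheta W_1$ in absolute value, and symmetrically at most $\vartheta W_0$. This proves validity. The length bound follows from $W_z\le W$. ∎

### S3 A labelling problem

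An *instance* is a bipartite graph with $n$ vertices on each side and maximum degree at most $\Delta$. Each edge carries one *forbidden pair* in $\{1,\dots,L\}^2$. A labelling of a left set $I$ and a right set $J$ is *proper* if no edge between them has its endpoints labelled by its forbidden pair.

**Lemma S1.** *There is an absolute constant $C_0$ with the following property. For each rational $\varepsilon\in(0,\frac12)$, there are $L,\Delta\le\varepsilon^{-C_0}$ for which it is NP-hard to distinguish these cases, even when $n\ge\Delta/\varepsilon$:*

- *YES: the whole graph has a proper labelling.*
- *NO: no sets with $|I|,|J|\ge\varepsilon n$ have a proper labelling.*

*Proof.* We use the expander-walk amplification of Alon, Feige, Wigderson and Zuckerman (1995), and three published facts.

- For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a fraction $1-\varepsilon_0$ of the clauses can be satisfied. This holds when each clause has three distinct variables and each variable occurs in five clauses (Feige, 1998).
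- For some constant $d$, one can construct in polynomial time a $d$-regular multigraph on any number of vertices whose nontrivial normalized eigenvalues are at most $\varepsilon_0/6$ in absolute value (Dinur, 2007, Lemma 2.1, after adding loops and taking a power).
- In such a graph, the fraction of $k$-step walks that stay in a set of density $\beta$ is at most $(\beta+\varepsilon_0/6)^k$ (Hoory, Linial and Wigderson, 2006, Theorem 3.6).

Take disjoint copies of the formula to make it as large as needed, and put such a graph on its clauses. Let $k=O(\log(1/\varepsilon))$ be least with $(1-\varepsilon_0/6)^k<\varepsilon/2$. A *label* of a $k$-step walk chooses a satisfying assignment for each of its clauses, so $L=7^{k+1}$. Two labelled walks *clash* if some variable receives one value in the first and the opposite value in the second.

Suppose the formula is of the second kind. Consider two sets of labelled walks, each of density at least $\varepsilon/2$. Each set visits more than a fraction $1-\varepsilon_0/3$ of the clauses. If there were no clash between the sets, every variable in a clause visited by both would receive a single value. These values would satisfy more than a fraction $1-\varepsilon_0$ of the clauses. So there is a clash.

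Let $n_0=\lceil16L^4/\varepsilon^2\rceil$. Fix a map $\chi:\{1,\dots,n_0\}^2\to\{1,\dots,L\}^2$ that takes every value on every product set with both sides of size at least $\varepsilon n_0/(2L)$. A random map fails with probability at most $4^{n_0}L^2e^{-4n_0}<1$, so a suitable map exists. Its size does not depend on the formula.

Each side of the graph consists of $n_0$ copies of every walk. Join copy $k_1$ of a left walk to copy $k_2$ of a right walk if the labels $\chi(k_1,k_2)$ make the walks clash, and forbid that pair. The degree is at most $15(k+1)^2d^kn_0$. A satisfying assignment gives a proper labelling.

Now take a formula of the second kind and labelled sets with $|I|,|J|\ge\varepsilon n$. On each side, at least a fraction $\varepsilon/2$ of the walks have at least $\varepsilon n_0/2$ labelled copies. Give each such walk its most frequent label, which at least $\varepsilon n_0/(2L)$ copies carry. Some left and right walks then clash. By the choice of $\chi$, two of their copies are joined by an edge that forbids exactly their labels. ∎

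### S4 Encoding an instance in outcome distributions

Fix an instance and rational numbers $\sigma_1,\sigma_0\in(0,1]$. Put $K=4(\Delta L^2+1)$. Left vertices are denoted by $i$ and right vertices by $j$.

**Lemma S2.** *One can construct in polynomial time:*

- *laws $V_i$ and $V'_j$, each uniform on $2K$ points of $(-K-1,K+1)$;*
- *signed measures $\Phi_{i\ell}$ and $\Psi_{j\ell}$ of total mass zero, with $|\Phi_{i\ell}|\le2KV_i$ and $|\Psi_{j\ell}|\le2KV'_j$;*
- *two lists $\mathcal T_0$ and $\mathcal T_1$ of $2K+1$ test laws on $(-K-1,K+1)$.*

*For $f\in\mathbb R^L$, write $\Phi_i(f)=\sum_\ell f_\ell\Phi_{i\ell}$, $\Psi_j(f)=\sum_\ell f_\ell\Psi_{j\ell}$ and $\Sigma f=\sum_\ell f_\ell$. The following hold.*

*(a) $h(V_i,V'_j)=\frac12$. Also $h(\Phi_{i\ell},T)=0$ for $T\in\mathcal T_0$ and for $T=V'_j$. Likewise $h(T,\Psi_{j\ell})=0$ for $T\in\mathcal T_1$ and for $T=V_i$.*

*(b) $h\{\Phi_i(f),\Psi_j(f')\}=4\sigma_1\sigma_0(\Sigma f)(\Sigma f')+4f_\ell f'_{\ell'}$ if $(i,j)$ is an edge with forbidden pair $(\ell,\ell')$. If $(i,j)$ is not an edge, the last term is absent.*

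*(c) $\|\Phi_i(f)\|$ and $\|\Psi_j(f)\|$ are at least $8\|f\|_1$.*

*(d) Let $M$ have total mass zero and be carried by the support of $V_i$ and one point $y$ with $|y|\ge K+1$. Then, for some $f$,*
$$\|M-\Phi_i(f)\|\le48K^2\max_{T\in\mathcal T_0}|h(M,T)|.$$
*The same holds on the right side, with $\Psi_j$ and $|h(T,N)|$, $T\in\mathcal T_1$.*

*(e) For $y_*=K-\frac12$, $h\{\Phi_i(f),\mathbf 1_{y_*}\}=\sigma_1\Sigma f$ and $h\{\mathbf 1_{y_*},\Psi_j(f)\}=\sigma_0\Sigma f$.*

*Proof. Blocks and keys.* By König's edge-colouring theorem, the edges with a given forbidden pair split into $\Delta$ matchings, some possibly empty. Call these matchings *blocks* $k=1,\dots,\Delta L^2$, with forbidden pairs $(\ell_k,\ell'_k)$. In block $k$, left vertex $i\in\{1,\dots,n\}$ has *key* $i$. Right vertex $j$ has key $i$ if it is matched to $i$, and key $n+j$ if it is unmatched. Add a block $0$ in which every key is 1.

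*Atoms.* Identify $t\in\{1,\dots,K\}$ with the triples $(k,\xi,\zeta)$, where $k$ is a block and $\xi,\zeta=\pm1$. Let $t=K$ correspond to $(0,1,-1)$. For each $t$, using its key in block $k$, a vertex has two atoms, at
$$\pm\Big(t+\frac{\text{key}}{10n}\Big)+\frac{\xi\zeta}{100n}\quad\text{(left)},\qquad\pm\Big(t+\frac{\text{key}}{10n}\Big)\quad\text{(right)}.$$
Each atom is within $\frac14$ of a point of $\Omega=\{\pm1,\dots,\pm K\}$. A measure on the atoms of a vertex is thus a vector in $\mathbb R^\Omega$.

Let $d$ and $d'$ be *even* vectors, placed on the atoms of $i$ and $j$. Use $h(y,y')=\frac12+\frac12\operatorname{sgn}(y-y')$. For given $t,t'$, the four signs cancel by symmetry, unless $t=t'$ and the keys agree. In that case they sum to $2\xi\zeta$. Hence
$$h(d,d')=\tfrac12(\Sigma d)(\Sigma d')+\sum_{t\ge1:\ \text{keys agree}}\xi\zeta\,d(t)d'(t).\tag{S2}$$
This is the standard device of testing equality by two order comparisons.

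*Labels.* Define even vectors by
$$\varphi_\ell(\pm t)=\xi\{\mathbb I(k\ge1,\ell_k=\ell)+\sigma_1\mathbb I(k=0)\},\qquad\psi_\ell(\pm t)=\zeta\{\mathbb I(k\ge1,\ell'_k=\ell)+\sigma_0\mathbb I(k=0)\}.$$
Place them on the atoms of $i$ and $j$ to get $\Phi_{i\ell}$ and $\Psi_{j\ell}$. Within a block, each of $\xi$, $\zeta$ and $\xi\zeta$ sums to zero. So (S2) gives (b) and the claims in (a) about $V_i$ and $V'_j$. Each label has its own block of eight atoms, which gives (c). The only atom of a vertex above $y_*$ is the one near $K$, which gives (e).

*Tests.* Let $T_0$ be uniform on the $2K+1$ points $0,\pm\frac32,\dots,\pm(K+\frac12)$. Let $\Pi$ be the orthogonal projection of $\mathbb R^\Omega$ onto the orthogonal complement of the $\varphi_\ell$. For $\omega\in\Omega$, define a law $T_\omega$ on the same points by
$$T_\omega(<\omega')=T_0(<\omega')+\frac{\Pi_{\omega\omega'}}{4K+2},\qquad\omega'\in\Omega,$$
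where $T(<\omega')$ is the mass below $\omega'$. Its masses are nonnegative because $|\Pi_{\omega\omega'}|\le1$. Let $\mathcal T_0$ consist of $T_0$ and the $T_\omega$. Define $\mathcal T_1$ in the same way from the $\psi_\ell$.

We have $T_0(<\omega)+T_0(<-\omega)=1$, and $\varphi_\ell$ is even with sum zero. So $h(\Phi_{i\ell},T_0)=0$. Since $\Pi\varphi_\ell=0$, the same holds for each $T_\omega$. This completes (a), the right side being symmetric.

For (d), let $d$ be the vector of masses of $M$ on the atoms of $i$. Then
$$h(M,T_\omega)-h(M,T_0)=(\Pi d)(\omega)/(4K+2).$$
Hence $\|\Pi d\|_1\le24K^2\max_T|h(M,T)|$. Choose $f$ with $d-\Pi d=\sum f_\ell\varphi_\ell$. The measure $M-\Phi_i(f)$ equals $\Pi d$ on the atoms and has total mass zero. Its norm is therefore at most $2\|\Pi d\|_1$. The right side is symmetric. ∎

**Lemma S3.** *Take a NO instance. Let $\tau\in(0,1]$, $\Lambda\ge1$ and $\eta>0$ satisfy*
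$$\eta\le\frac{\varepsilon^2\tau^6}{\Lambda L^2},\qquad4\sigma_1\sigma_0\tau^2\le\eta.\tag{S3}$$
*Let $f_i$ $(i\in I_0)$ and $f'_j$ $(j\in J_0)$ be vectors of $\ell_1$-norm at most 1. Suppose that $\Gamma_{ij}=h\{\Phi_i(f_i),\Psi_j(f'_j)\}$ satisfies $|\Gamma_{ij}|\le\Lambda\eta$ on $I_0\times J_0$. Call a vertex active if the sum of its vector exceeds $\varepsilon\tau^2$ in absolute value. Then one side has fewer than $\varepsilon n$ active vertices, and*
$$n^{-2}\sum_{I_0\times J_0}|\Gamma_{ij}|\le3\Lambda\varepsilon\eta.$$

*Proof.* Label each active vertex by a coordinate of largest absolute value, which exceeds $\varepsilon\tau^2/L$. If an edge between active vertices received its forbidden pair, Lemma S2(b) would give
$$|\Gamma_{ij}|>4\varepsilon^2\tau^4/L^2-\eta/\tau^2>\Lambda\eta.$$
So the labelling is proper, which proves the first claim. A non-adjacent pair with an inactive endpoint has $|\Gamma_{ij}|\le\varepsilon\eta$. There are at most $\varepsilon n^2+\Delta n\le2\varepsilon n^2$ other pairs, which proves the second. ∎

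**From lists of laws to data.** We will specify a weighted list of treated laws and a weighted list of control laws, called *types*. Let $X$ be a pair of independently drawn types, with $P_x$ given by the first and $Q_x$ by the second. For constant $w_1,w_0$, choose $(e_{10},e_{11},e_{00},e_{01})$ proportional to $(1,o_1,o_0,o_1o_0/\theta)$, where $o_z=(1-w_z)/w_z$. Randomize $Z$ with probability $\frac12$, and make the outcome constant in the other two cells.

The inequalities in (1) are bilinear. Averaging an admissible splitting over the covariate levels that share a type therefore preserves (1) and $\mu$. So it suffices to split each type once.

Write $M=A^1-A^0$, $N=B^1-B^0$, $\delta=q-p$ and $\delta'=q-p'$. For a pair of types, put
$$m=h(P,Q),\quad\alpha=h(M,Q),\quad\beta=h(P,N),\quad\gamma=h(M,N).$$
With $\mathbb E$ denoting the weighted average over pairs,
$$g_{uv}:=h(A^u,B^v)=m+(u-p)\alpha+(v-p')\beta+(u-p)(v-p')\gamma,$$
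$$\mu=\mu_{\rm PI}+\mathbb E(\delta\alpha+\delta'\beta+\delta\delta'\gamma).\tag{S4}$$
Put $\kappa=(b-1)/(b+1)$. A pair satisfies (1) whenever $|g_{uv}-m|\le\kappa m$ for all $u,v$.

### S5 Proof of Theorem 2

**Constants.** Let $c_1=1/\{(1+a)(1+b)\}<\frac14$. The stated weights give $p=\frac12$ and $\delta'=c_1\delta/2$. Set $\Lambda=7/c_1$ and $\varepsilon=1/(6\Lambda)$, and take an instance from Lemma S1. Put
$$\tau=\frac{1-\kappa}{4K},\quad\eta=\min\Big\{\kappa,\frac{\varepsilon^2\tau^6}{\Lambda L^2}\Big\},\quad s=\frac\eta{2\kappa},\quad\sigma_1=\frac\eta{4\tau^2},\quad\sigma_0=1,$$
$$c_2=\frac{\delta c_1}{1152K^3},\qquad\pi=\frac{c_1c_2}3.$$
These depend only on $a$ and $b$, and (S3) holds.

**Types.** In each arm, the main types share weight $\pi$ equally, and the test types share weight $1-\pi$ equally.

| | Main types | Test types |
|---|---|---|
| Treated | $P_i=\frac12\mathbf 1_{-K-1}+\frac12V_i$ | $\frac12\mathbf 1_{-K-3}+\frac12T$, for $T\in\mathcal T_1$ |
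| Control | $Q_j=s\mathbf 1_{-K-2}+(1-s)V'_j$ | $T\in\mathcal T_0$ |

Each treated law has the form $\frac12\mathbf 1_y+\frac12H$. Define its benchmark $M^*=\kappa(H-\mathbf 1_y)$. Let $\alpha^*=h(M^*,Q)$ and $\mu^*=\mu_{\rm PI}+\delta\mathbb E\alpha^*$.

In a pair that contains a test type, the control law lies above $y$, so $\alpha^*=2\kappa m$. In a main pair, $m=s+(1-s)/4$ and $\alpha^*=\kappa(1-s)/2$. Thus
$$2\kappa m-\alpha^*=\begin{cases}0&\text{if the pair contains a test type},\\\eta&\text{for a main pair}.\end{cases}\tag{S5}$$

**YES instances.** Take a proper labelling $\ell(i),\ell'(j)$. Put $M_i=M_i^*+\tau\Phi_{i\ell(i)}$ and $N_j=\tau\Psi_{j\ell'(j)}$. For test types, take $M=M^*$ and $N=0$. The choice of $\tau$ makes all components nonnegative.

By Lemma S2(a,b), every pair has $\alpha=\alpha^*$ and $\beta=0$. Moreover, $\gamma=\eta$ for main pairs and $\gamma=0$ otherwise. By (S5), $|g_{uv}-m|\le(\alpha^*+\gamma)/2=\kappa m$. The splitting is admissible, so
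$$\mu^+\ge\mu^*+\pi^2\delta\delta'\eta.\tag{S6}$$

**NO instances.** Take any admissible splitting. Since $\min(p',1-p')\ge1/(1+a)$, each pair satisfies
$$\max_vg_{1v}\ge m+\frac\alpha2+\frac{|\beta+\gamma/2|}{1+a},\qquad\min_vg_{0v}\le m-\frac\alpha2-\frac{|\beta-\gamma/2|}{1+a}.$$
Also $|\beta+\gamma/2|+|\beta-\gamma/2|\ge(|\beta|+|\gamma|)/2$. Hence (1) implies
$$\alpha+c_1(|\beta|+|\gamma|)\le2\kappa m.\tag{S7}$$
By (S4), $\mu-\mu^*$ is the average of the *excess* $\delta(\alpha-\alpha^*)+\delta'\beta+\delta\delta'\gamma$.

*Pairs containing a test type.* By (S5) and (S7), the deficit $d=\alpha^*-\alpha$ is at least $c_1(|\beta|+|\gamma|)$. The excess is therefore at most $-\delta d+\delta'd/c_1=-\delta d/2$.

For a main treated type $i$ and a control test $T$, we have $|h(M_i-M_i^*,T)|=d_{iT}$. For a treated test $T$ and a main control type $j$, we have $|h(T,N_j)|=2|\beta_{Tj}|\le2d_{Tj}/c_1$. Lemma S2(d) then gives
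$$M_i=M_i^*+\Phi_i(f_i)+E_i,\qquad N_j=\Psi_j(f'_j)+E'_j,$$
where
$$r_i:=\|E_i\|\le48K^2\max_Td_{iT},\qquad r'_j:=\|E'_j\|\le\frac{96K^2}{c_1}\max_Td_{Tj}.$$
Let $\bar r$ and $\bar r'$ be the averages of $r_i$ and $r'_j$. Each test type has weight at least $1/(6K)$. The pairs containing a test type thus contribute at most $-c_2\pi(\bar r+\bar r')$ to $\mu-\mu^*$.

*Main pairs.* By Lemma S2(a), $|\alpha-\alpha^*|\le r_i$, $|\beta|\le r'_j$ and $h(M_i^*,\Psi_j(f'_j))=0$. Since $\|M_i\|,\|N_j\|\le2$,
$$|\gamma-\Gamma_{ij}|\le2r'_j+r_i(2+r'_j).$$
By (S5) and (S7), we also have $c_1|\gamma|\le\eta+r_i$.

Let $I_0=\{i:r_i\le\eta\}$ and $J_0=\{j:r'_j\le\eta\}$. On $I_0\times J_0$,
$$|\gamma-\Gamma_{ij}|\le3(r_i+r'_j),\qquad|\Gamma_{ij}|\le2\eta/c_1+5\eta\le\Lambda\eta.$$
For these vertices, Lemma S2(c) gives $\|f_i\|_1,\|f'_j\|_1\le5/8$, so Lemma S3 applies. Off $I_0\times J_0$, we have $\eta<r_i+r'_j$, and hence $|\gamma|\le2(r_i+r'_j)/c_1$. In both cases the excess is at most
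$$\frac3{c_1}(r_i+r'_j)+\delta\delta'|\Gamma_{ij}|\,\mathbb I(i\in I_0,j\in J_0).$$
Adding all contributions and using $3\Lambda\varepsilon=\frac12$ gives
$$\mu-\mu^*\le\pi\Big(\frac{3\pi}{c_1}-c_2\Big)(\bar r+\bar r')+\tfrac12\pi^2\delta\delta'\eta=\tfrac12\pi^2\delta\delta'\eta.\tag{S8}$$

**Moving the threshold to the null.** Let $v=\mu^*+\frac34\pi^2\delta\delta'\eta$, a computable rational in $[0,2]$. By (S6) and (S8), $\mu^+$ lies above or below $v$ by at least $\pi^2\delta\delta'\eta/4$. Also $\mu_{\rm PI}\le\mu^*$.

Add a point mass above all outcomes as a new type, and rescale the other weights in its arm.

- If $v\le\frac12$, make it a treated type of weight $(\frac12-v)/(1-v)$.
- If $v>\frac12$, make it a control type of weight $1-1/(2v)$.

The new pairs have constant $g_{uv}$ and impose no restriction. The estimand undergoes an affine map with slope at least $\frac14$ that sends $v$ to $\frac12$. The theorem follows with $c=\pi^2\delta\delta'\eta/16$. ∎

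### S6 Proof of Theorem 3

Here $p=p'=\frac12$ and $\delta=\delta'=(a-1)/\{2(a+1)\}$. Write $b=1+2\eta$, so that $\kappa=\eta/(1+\eta)$. For rational $\varepsilon\in(0,\frac12)$, take an instance from Lemma S1, and set
$$\rho=\frac\varepsilon{200K^2},\qquad\tau=\frac\rho{2K},\qquad\Lambda=7.$$
There is an absolute constant $C_1$ such that $\eta\le\varepsilon^{C_1}$ implies the first inequality of (S3). Assume $\eta\le\varepsilon^{C_1}$.

**Types.** The treated tests $\mathcal T_1$ share weight $\varepsilon$ equally, as do the control tests $\mathcal T_0$. The main types are
$$P_i=(1-\rho)\mathbf 1_{K+1}+\rho V_i,\qquad Q_j=(1-\rho)\mathbf 1_{-K-1}+\rho V'_j.$$
The second construction below also uses two starred types,
$$P_*=(1-\rho)\mathbf 1_{K+1}+\rho\mathbf 1_{y_*},\qquad Q_*=(1-\rho)\mathbf 1_{-K-1}+\rho\mathbf 1_{y_*}.$$
Every pair of non-test types has $m\ge1-\rho$.

**Estimates for any admissible splitting.** By (1), the four values $g_{uv}$ differ by at most $2\eta$. Hence every pair satisfies
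$$|\alpha|,|\beta|\le2\eta,\qquad|\gamma|\le4\eta.\tag{S9}$$
Lemma S2(d) gives $M_i=\Phi_i(f_i)+E_i$ and $N_j=\Psi_j(f'_j)+E'_j$, with remainders of norm at most $r=96K^2\eta$. The starred types have two atoms each, and (S9) applied with $T_0$ gives $\|M_*\|,\|N_*\|\le8K\eta\le r$. For them, take $\Phi=\Psi=0$.

On the supports of non-test types, $1-h(y,y')$ vanishes if $y=K+1$ or $y'=-K-1$. Away from these points, each non-test law has mass $\rho$. Also $|M|\le2P$ and $|N|\le2Q$. The remainders have total mass zero, so
$$|h(E,Q)|,\ |h(P,E')|\le\rho r,\qquad|h(E,N)|,\ |h(M,E')|\le2\rho r.$$
Since $\rho r\le\varepsilon\eta/2$ and $r^2\le\varepsilon\eta$, every pair of non-test types satisfies
$$|\alpha-h(\Phi,Q)|\le\varepsilon\eta,\qquad|\beta-h(P,\Psi)|\le\varepsilon\eta,\qquad|\gamma-h(\Phi,\Psi)|\le3\varepsilon\eta.\tag{S10}$$
In particular, $|\Gamma_{ij}|\le7\eta$. Lemma S2(c) gives $\|f_i\|_1,\|f'_j\|_1\le1$.

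Both constructions below satisfy (S3). In a NO instance, Lemma S3 therefore applies with all vertices included. With Lemma S2(a) and (S10), it shows that $|\alpha|+|\beta|+|\gamma|$ averages at most $26\varepsilon\eta$ over main pairs. By (S9), pairs containing a test contribute at most $16\varepsilon\eta$ to $\mathbb E(|\alpha|+|\beta|+|\gamma|)$.

In a YES instance, we use $M_i=\tau\Phi_{i\ell(i)}$ and $N_j=\tau\Psi_{j\ell'(j)}$, and leave all other types unsplit. The components are nonnegative, and pairs containing a test have constant $g_{uv}$. Main pairs have $\alpha=\beta=0$ and $\gamma=4\sigma_1\sigma_0\tau^2\le\eta$. They satisfy (1) because $\eta/4\le\kappa m$.

**First construction.** The main types share weight $1-\varepsilon$ equally in each arm. Take $\sigma_1=\eta/(4\tau^2)$ and $\sigma_0=1$. By (S4),
$$W\ge(1-\varepsilon)^2\delta^2\eta\ge\delta^2\eta/4\quad\text{(YES)},\qquad W\le84\delta\varepsilon\eta\quad\text{(NO)}.$$
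The ratio of these bounds is at least $\delta/(336\varepsilon)$.

**Second construction.** In each arm, the main types share weight $(1-\varepsilon)/2$ equally, and the starred type has weight $(1-\varepsilon)/2$. Take
$$\sigma_1=\sigma_0=\frac{2(1-\varepsilon)\eta}{\rho\tau}\le1.$$
Then $4\sigma_1\sigma_0\tau^2\le16\eta^2/\rho^2\le\eta$.

In a YES instance, Lemma S2(e) gives $\alpha=2(1-\varepsilon)\eta$ at the pairs $(i,*)$. It gives the same value for $\beta$ at the pairs $(*,j)$. The other coefficients at these pairs vanish. They satisfy (1), since $\kappa m\ge\eta(1-\rho)/(1+\eta)\ge(1-\varepsilon)\eta$. The linear terms in (S4) sum to $(1-\varepsilon)^3\delta\eta$. Negating every $M$ and $N$ preserves (1) and $\gamma$, and negates the linear terms. Hence
$$W\ge2(1-\varepsilon)^3\delta\eta.$$

In a NO instance, suppose that the left side has fewer than $\varepsilon n$ active vertices. The other case is symmetric. For inactive $i$, Lemma S2(e) and (S10) give
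$$|\alpha_{i*}|\le\rho\sigma_1\varepsilon\tau^2+\varepsilon\eta\le2\varepsilon\eta.$$
With (S9), the average of $|\alpha_{i*}|$ over all $i$ is at most $4\varepsilon\eta$. The terms $|\beta_{*j}|$ are at most $2\eta$ and have total weight at most $\frac14$. All other coefficients involving a starred type and no test are bounded by the error terms in (S10). Therefore
$$\mathbb E(|\alpha|+|\beta|+|\gamma|)\le\eta/2+42\varepsilon\eta,\qquad W\le(1+84\varepsilon)\delta\eta.$$
The ratio of the YES and NO bounds is at least $2-174\varepsilon$.

**Conclusion.** An algorithm whose factor $R$ is below either ratio would separate YES from NO instances by the length of its output. Choose a rational $\varepsilon\in[\eta^{1/C_1},2\eta^{1/C_1}]$, and let $c_0=1/(2C_1)$. If $b_0$ is close enough to 1, then $672\varepsilon\le(b-1)^{c_0}$. This gives both stated bounds. ∎

### S7 Proofs of the corollaries

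**Corollary 1.** The observed law in Section S5, with rational or infinite $\theta$, can be sampled in polynomial time up to exponentially small error. An estimator as described would then decide the problem in Theorem 2 with bounded error. ∎

For the remark after the corollary, note that the tests and the threshold $v$ do not depend on the instance. Given $n$, the law is thus determined by its support. There are $O(n^2)$ support points, each of probability at least a constant times $n^{-2}$. Hence $O(n^2\log n)$ observations reveal them all with high probability, and there are at least $n^2$ covariate levels.

**Corollary 2.** We first show that, for all data and $t>0$,
$$\mu^+(a+t,a+t)\le\mu^+(a,a)+4\sqrt{t/(a-1)}.\tag{S11}$$
Take a model in which both RRs are at most $a'=a+t$, and put $\lambda=1-\sqrt{t/(a'-1)}$. Make two changes in each cell separately:

- Replace each stratum's law of $U$ by its mixture with the cell's law of $U$, with weights $\lambda$ and $1-\lambda$.
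- Replace each outcome law given $U$ by its mixture with the cell's outcome law, with the same weights.

The observed laws are unchanged. The cell density of $U$ lies between the two stratum densities, so the selection RR becomes at most $\lambda a'+1-\lambda\le a$.

Each new value of $g$ is a mixture of $m$, with weight $(1-\lambda)^2$, and of old values of $g$. Since $m\ge\inf g$, the outcome RR becomes at most $a'-(1-\lambda)^2(a'-1)=a$. The first half of Section S1 shows that the new value of $\mu$ lies in $\mathcal I(a,a)$.

Each new target law gives weight $\lambda^2$ to the old one. So $\mu$ changes by at most $1-\lambda^4\le4(1-\lambda)$, which proves (S11).

Now apply Theorem 2 with $b=a$, and take $t=(a-1)c^2/25$. In a YES instance, $\mu_{\rm PI}<\frac12<\mu^+(a,a)$, so $\mathrm{EV}\le a$. In a NO instance, (S11) gives $\mu^+(a+t,a+t)<\frac12$. The identified sets increase with the RRs, so $\mathrm{EV}\ge a+t$. ∎
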